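# On basis pursuit in Hardy space: representations carried by curves

Claude

*Autonomous unpublished manuscript*

**This paper asks what $\ell_1$-minimization over the full dictionary of normalized Szegő kernels in $H^2(\mathbb D)$ actually returns. Consider the analytic part of $Ae^{i(n\theta+\theta_0)}$, where $A,\theta,\theta_0$ are fixed and real-analytic, $A>0$, $\theta'>0$, and $n$ is large. We prove that the minimizing measure is unique and has no point masses. It is carried by one closed analytic curve, which determines the instantaneous frequency with error $O(1/n)$. This persists under small analytic perturbations. We also solve the problem for every sum of two kernels: an explicit inequality decides whether the sum is recovered or is spread over a circle. Finally, the minimizer for $e^{z^2}$, a test signal of Li and Qian, is shown to be a smooth measure on a Neumann oval.**

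**Keywords:** Hardy space; Szegő kernel; basis pursuit; instantaneous frequency; quadrature domain; dual certificate

## 1. Introduction

Analytic signals on the unit disk $\mathbb D$ are often expanded in the normalized Szegő kernels

$$e_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az},\qquad a\in\mathbb D .$$

Adaptive Fourier decomposition [2] chooses the parameters $a$ greedily. Li and Qian [1] proposed to use basis pursuit (BP) [3] instead. They place the parameters on a polar grid, estimate the singular values of the resulting matrix, and minimize the $\ell_1$ norm of the coefficients. From two experiments, one of them on $e^{z^2}$, they conclude that the representations are sparse. Without the grid, BP is the problem

$$\min\|\mu\|\quad\text{subject to}\quad f=\int_{\mathbb D}e_a\,d\mu(a), \tag{1}$$

where $\mu$ is a complex measure and $\|\mu\|$ is its total variation. Neither test signal in [1] is a finite sum of kernels. What, then, is the representation that such computations approximate?

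The theory of BP over continuous dictionaries mainly gives conditions under which a separated finite sum is recovered [4–6]. One-pole dictionaries with another normalization appear in [7]. With finitely many measurements, a unique minimizer must have finite support [8], and in one case of failed recovery, observed by Condat, a minimizer is known to be a Dirac comb [9]. These results do not identify the solution of (1) for an oscillating signal.

We show that BP extracts the instantaneous frequency. Let $f$ be the analytic part of $Ae^{i\Theta}$ with $\Theta=n\theta+\theta_0$, where the data are real-analytic, $A>0$, $\theta'>0$, and $n$ is large. By Theorem 1, the unique solution of (1) has a nowhere vanishing density on a closed curve $a(t)=r(t)e^{it}$ and no mass elsewhere, and

$$\frac{r(t)^2}{1-r(t)^2}=\Theta'(t)+O(1/n).$$

Wavelet ridges [10, 11] and synchrosqueezing [12] give representations that concentrate approximately on such a curve, and [13] designs a convex functional for this purpose. Here the concentration and the reconstruction are both exact, and they come from the $\ell_1$ norm alone. We know of no earlier result of this kind. Theorem 2 solves (1) for all sums of two kernels, and Theorem 3 solves it for $e^{z^2}$.

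We use the standard method of dual certificates [4]. It leads to holomorphic functions $g$ for which $\sqrt{1-|z|^2}\,|g(z)|$ is maximal along a whole curve. For the weight $1-|z|^2$, such functions occur in the study of extreme and support points of the Bloch ball [14–17]. In particular, Wirths [15] proved that if the maximum is not approached at the unit circle, then an infinite set of maximum points consists of one Jordan curve and finitely many points inside it. Our task is to produce the curve from a given signal. This is a free boundary problem, which we solve by perturbation followed by Schwarz reflection. A different free boundary problem of time-frequency analysis is treated by perturbation in [18].

Section 2 collects the tools, Section 3 contains Theorems 1 and 2, and Section 4 treats the examples.

## 2. Preliminaries and notations

Put $w(z)=\sqrt{1-|z|^2}$ and $E\mu=\int e_a\,d\mu(a)$. The reproducing property gives

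$$\langle h,E\mu\rangle=\int hw\,d\bar\mu,\qquad h\in H^2(\mathbb D). \tag{2}$$

We call $g\in H^2(\mathbb D)$ a *certificate* if $w|g|\le1$ on $\mathbb D$ and its *contact set* $Z=\{w|g|=1\}$ lies on a Jordan curve in $\mathbb D$.

*Lemma 2.1*
Let $g$ be a certificate, $\nu$ a finite positive measure on $Z$, and $f\in H^2(\mathbb D)$. Suppose that

$$\langle h,f\rangle=\int \frac hg\,d\nu\qquad\text{for every polynomial }h. \tag{3}$$

Then $\mu=wg\,\nu$ is the unique solution of (1).

*Proof*
On $Z$ we have $w^2\bar g=1/g$, so (3) says that $E\mu=f$. If also $E\mu'=f$, then

$$\|\mu\|=\langle g,f\rangle=\int gw\,d\overline{\mu'}\le\|\mu'\|.$$

Equality forces $\mu'=wg\,\nu'$ with $\nu'\ge0$ carried by $Z$. For every polynomial $h$ we then have $\int h\,d\nu'=\langle hg,f\rangle=\int h\,d\nu$. By Walsh's theorem, real parts of polynomials are dense in the real continuous functions on a Jordan curve. Hence $\nu'=\nu$. □

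*Lemma 2.2*
In Lemma 2.1, assume that $\nu$ has no point masses. Let $\mu_j=\sum_kx_{jk}\delta_{a_{jk}}$ be finite sums such that each Taylor coefficient of $E\mu_j$ tends to that of $f$, and $\limsup\|\mu_j\|\le\|\mu\|$. Then $|\mu_j|\to\nu$ weak\* on $\overline{\mathbb D}$, and $\max_k|x_{jk}|\to0$.

*Proof*
Let $\mu'$ and $\nu'$ be weak\* limits of $\mu_j$ and $|\mu_j|$ along a subsequence. Then $|\mu'|\le\nu'$ and $\|\nu'\|\le\|\mu\|$. Since $w$ vanishes on the unit circle, (2) gives $E(\mu'|_{\mathbb D})=f$. Thus $\mu'=\mu$ and $\nu'=\nu$. Coefficients bounded away from zero would produce a point mass of $\nu$. □

We next introduce notation for curves near the unit circle. Let $\mathcal W^j$ be the Banach algebra of $2\pi$-periodic functions with

$$\|u\|_j=\sum_m(1+|m|)^j|\hat u(m)|<\infty .$$

Let $P_-$ be the projection onto negative frequencies, and put $\mathcal W^j_-=P_-\mathcal W^j$. For small $y\in\mathcal W^2$, define

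$$\zeta(t)=t+iy(t),\qquad z(t)=e^{i\zeta(t)},\qquad Du=\frac{u'}{i\zeta'},$$

$$Qu(t)=-\frac1{2\pi i}\int_0^{2\pi}\frac{u(s)-u(t)}{z(s)-z(t)}\,z'(s)\,ds,\qquad T=P_-Q .$$

For real $y$, the curve $z(t)$ is a Jordan curve $\gamma$ bounding a domain $\Omega\ni0$. Let $\mathcal H\subset\mathcal W^1$ be the algebra of functions that extend continuously from $\gamma$ to holomorphic functions in $\Omega$. By the Sokhotski–Plemelj formulas, $Q$ is a projection with kernel $\mathcal H$, and

$$u\in\mathcal H\iff\int_0^{2\pi}z^mu\,\zeta'\,dt=0\quad\text{for all }m\ge1. \tag{4}$$

The $k$-th Taylor coefficient of the extension is $\frac1{2\pi}\int z^{-k}u\zeta'\,dt$. Integration by parts gives $\int z^m(Du)\zeta'\,dt=-m\int z^mu\zeta'\,dt$. So for $u\in\mathcal W^2$ we have $u\in\mathcal H$ if and only if $Du\in\mathcal H$, and $D$ acts on the extension as $z\,d/dz$.

*Lemma 2.3*
Fix $j\ge1$ and let $\|y\|_{j+1}$ be sufficiently small.

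(a) As an operator on $\mathcal W^j$, $Q$ depends holomorphically on the complex function $y$, and $\|Q-P_-\|=O(\|y\|_{j+1})$.

(b) For real $y$, the operators $T$ and $Q$ have the same kernel, and $T$ is invertible on $\mathcal W^j_-$. The maps

$$\chi\mapsto(T\chi,\hat\chi(0)),\qquad \chi\mapsto(T(\chi/\zeta'),\hat\chi(0))$$

are isomorphisms from the real functions in $\mathcal W^j$ onto $\mathcal W^j_-\times\mathbb R$. All three inverses are bounded uniformly in $y$.

*Proof*
Integration by parts gives

$$Qu(t)=P_-u(t)+\frac1{2\pi i}\int_0^{2\pi}u'(s)\ell(s,t)\,ds,\qquad \ell=\log\frac{z(s)-z(t)}{e^{is}-e^{it}} . \tag{5}$$

Up to sign, $(e^{ims}-e^{imt})/(e^{is}-e^{it})$ is a sum of $|m|$ exponentials of degree at most $|m|+1$. Hence the divided difference maps $\mathcal W^{j+1}$ boundedly into the two-variable algebra $\mathcal W^j$. The logarithmic series now proves (a).

If $Tu=0$, then $v=Qu$ satisfies $v=(Q-P_-)v$, so $v=0$. The three maps in (b) are small perturbations of their values at $y=0$, which are isomorphisms. □

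*Lemma 2.4*
Let $y$ and $u$ be smooth and depend smoothly on a parameter, and let $\delta$ denote the derivative in that parameter. Put $b=\delta\zeta/\zeta'$ and $\dot u=\delta u-bu'$. The derivation $u\mapsto\dot u$ annihilates fixed holomorphic functions of $\zeta$, and it commutes with $D$ and $Q$.

*Proof*
All statements except the last follow from the chain rule. For $Q$, linearity in $u$ reduces us to the case $\delta u=bu'$. Since $\delta z=bz'$, the quotient $k=(u(s)-u(t))/(z(s)-z(t))$ then satisfies

$$\delta\big(kz'(s)\big)=\partial_s\big(b(s)kz'(s)\big)+b(t)\,\partial_tk\;z'(s).$$

Integration in $s$ gives $\delta(Qu)=b\,(Qu)'$, as required. □

## 3. Main results

*Theorem 1*
Let $A,\theta,\theta_0$ be real-valued real-analytic functions such that $A$, $e^{i\theta}$ and $e^{i\theta_0}$ are $2\pi$-periodic, $A>0$ and $\theta'>0$. Put $\Theta=n\theta+\theta_0$, and let $f_n$ be the orthogonal projection of $Ae^{i\Theta}$ onto $H^2(\mathbb D)$. Fix $R>1$. There is an absolute constant $p$ such that the following holds for all sufficiently large integers $n$.

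Let $f=f_n+\varepsilon$, where $\varepsilon$ is holomorphic and $|\varepsilon|\le n^{-p}$ in $|z|<R$. Then (1) has a unique solution. It is given by a representation

$$f=\frac1{2\pi}\int_0^{2\pi}\rho(t)e^{i\psi(t)}e_{a(t)}\,dt,\qquad a(t)=\sqrt{\frac{\psi'(t)}{1+\psi'(t)}}\;e^{it}, \tag{6}$$

in which $\rho$ is positive and $C^1$, and

$$\|\psi-\Theta\|_{C^3}=O(1/n),\qquad \rho=A\sqrt{e\,\Theta'}\,\big(1+O(1/n)\big).$$

The curve $a(t)$ is analytic and bounds a quadrature domain, namely the image of $\mathbb D$ under a univalent rational function.

*Proof*
An integer $K$ will be chosen in Step 5. Implied constants may depend on $A,\theta,\theta_0,R,K$, but not on $n$ or $\varepsilon$. The letter $q$ denotes an absolute exponent, independent of $K$, which may be increased finitely many times. A function is *negligible* if it is $O(n^{-M})$ in $\mathcal W^j$ for all $M$ and $j$.

**Step 1. The equations.** Given a phase $\psi$ with $e^{i\psi}$ periodic, put

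$$Y(x)=\tfrac12\log(1+1/x),\quad y=Y(\psi'),\quad G=\sqrt{1+\psi'}\,e^{i\psi},\quad\kappa=\frac1{2\psi'(1+\psi')} .$$

We use the notation of Section 2 for this $y$. Then $z(t)=a(t)$ and $\zeta'=1-i\kappa\psi''$, and direct calculation gives

$$w(z)|G|=1,\qquad DG=\psi'G. \tag{7}$$

Let $\Phi(\zeta)=A(\zeta)e^{-i\Theta(\zeta)}$ and $\Phi_1(\zeta)=\overline{\varepsilon(e^{i\bar\zeta})}$. Both are holomorphic in a fixed strip about the real axis. A shift of contour gives, for polynomials $h$,

$$\langle h,f\rangle=\frac1{2\pi}\int_0^{2\pi}h(z)\,(\Phi+\Phi_1)(\zeta)\,\zeta'\,dt .$$

Define

$$U_1=D^2G=(\psi'^2+D\psi')G,\qquad U_2=\frac1z\Big(\frac{\rho}{G\zeta'}-\Phi(\zeta)\Big).$$

We shall find real $\psi$ and $\rho>0$ such that

$$TU_1=0,\qquad TU_2=T\big(\Phi_1(\zeta)/z\big). \tag{8}$$

The first equation says that $G$ extends to a holomorphic function $g$ in $\Omega$. By (4), the second says that (3) holds with $d\nu=\rho\,dt/2\pi$ on $\gamma$.

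**Step 2. An approximate solution.** The product $G\Phi(\zeta)\zeta'$ is positive if

$$\psi=\operatorname{Re}\Theta(t+iy)-\operatorname{Im}\log A(t+iy)-\arctan y' .$$

Write $\psi=\Theta+\varphi$. Then $ny$ is a smooth function of $(1/n,t,\varphi')$, also at $1/n=0$, and $\operatorname{Re}\theta(t+iy)-\theta(t)$ is divisible by $y^2$. The equation therefore has the form

$$\varphi=n^{-1}\mathcal N(n^{-1},t,\varphi',\varphi''),$$

where $\mathcal N$ is periodic in $t$ and smooth when its other arguments are small. Iterate this equation from $\varphi_0=0$. By induction, $\varphi_k=O(1/n)$ and $\varphi_{k+1}-\varphi_k=O(n^{-k-1})$ in every $C^m$.

Put $\psi_0=\Theta+\varphi_K$. Let $y_0,\zeta_0,G_0$ be the corresponding functions, and set $\rho_0=|G_0\Phi(\zeta_0)\zeta_0'|$. We have $\|y_0\|_j=O(1/n)$ for every $j$, and $\operatorname{Im}\Theta(\zeta_0)=\frac12+O(1/n)$. Hence

$$\rho_0=A\sqrt{e\,\Theta'}\,(1+O(1/n)),\qquad G_0\Phi(\zeta_0)\zeta_0'=\rho_0e^{i(\varphi_K-\varphi_{K+1})}. \tag{9}$$

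Next, $G_0$ equals $\sqrt n\,e^{in\theta}$ times a function bounded in every $C^m$. The phases $n\theta+kt$ with $k\ge0$ have derivative comparable to $n+k$. Repeated integration by parts in both terms of (5) shows that $QG_0$ is negligible. Thus

$$g_0=G_0-QG_0\in\mathcal H$$

is smooth, has no zeros on the curve, and differs negligibly from $G_0$. Since $D^2g_0\in\mathcal H$, this and (9) give

$$\|QU_1\|_2+\|QU_2\|_2=O(n^{q-K})\qquad\text{at }(\psi_0,\rho_0). \tag{10}$$

**Step 3. Linearization.** For $(\chi,\sigma)\in\mathcal W^3\times\mathcal W^1$, take $\psi=\psi_0+\chi$ and $\rho=\rho_0+\sigma$. Define maps into $\mathcal W^1_-\times\mathcal W^1_-$ by

$$\mathcal F(\chi,\sigma)=(TU_1,TU_2),\qquad \mathcal F_1(\chi,\sigma)=\big(0,T(\Phi_1(\zeta)/z)\big).$$

On the complex unit ball these maps are holomorphic, with bounds $O(n^q)$ and $O(n^{-p})$. Indeed, a Neumann series gives $\|1/\psi'\|_2=O(1/n)$, and hence $\|y\|_2=O(1/n)$. Also $G=G_0e^{i\chi}(1+\chi'/(1+\psi_0'))^{1/2}$. The Taylor series in $y$ of $\log(\Phi(t+iy)/\Phi(t))$ and of $\Phi_1(t+iy)$ converge in $\mathcal W^1$, with sums $O(1)$ and $O(n^{-p})$. Lemma 2.3(a) handles $T$. By Cauchy's estimates, the first and second derivatives of the two maps obey the same bounds on the ball of radius $1/2$.

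For the rest of this step and in Step 4, the curve and its operators are those of $\psi_0$. In a smooth real direction $(\chi,\sigma)$ we find

$$b=-\frac{i\kappa\chi'}{\zeta'},\qquad \dot G=i\chi G_0,\qquad(\rho/\zeta')^{\textstyle\cdot}=\frac{\sigma-(b\rho_0)'}{\zeta'} .$$

By Lemma 2.4,

$$\dot U_1=D^2(i\chi G_0),\qquad \dot U_2=\frac{\xi-iL\chi}{G_0z\zeta'},$$

where $\xi$ and $L\chi$ are the real functions

$$\xi=\sigma-(\rho_0\operatorname{Re}b)',\qquad L\chi=\rho_0\chi-\Big(\frac{\rho_0\kappa}{|\zeta'|^2}\chi'\Big)'.$$

The same lemma gives $\delta(TU_k)=T\dot U_k+P_-\big(b\,(QU_k)'\big)$. Smooth directions are dense. So by (10), $\mathcal F'(0)$ differs by $O(n^{q-K})$ in norm from the operator

$$\mathcal L(\chi,\sigma)=\Big(TD^2(i\chi g_0),\;T\frac{\xi-iL\chi}{g_0z\zeta'}\Big)$$

on real pairs $(\chi,\sigma)$.

**Step 4. A right inverse.** We show that $\mathcal L$ has a real-linear right inverse $\mathcal R$ of norm $O(n^q)$.

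We have $T1=0$, and $D$ can be inverted by integration after subtracting a constant. By Lemma 2.3(b), any element of the target can therefore be written as $\big(TD^2(iu),\,T(v/(g_0z\zeta'))\big)$ with $u\in\mathcal W^3$ and $v\in\mathcal W^1$. Here $u,v$ depend linearly on that element, with bound $O(n^q)$. By (4), it suffices to find real $\chi\in\mathcal W^3$ and $\xi\in\mathcal W^1$ with

$$g_0\chi-u\in\mathcal H,\qquad\int(\xi-iL\chi-v)\frac{h(z)}{g_0}\,dt=0\quad\text{for all polynomials }h. \tag{11}$$

Let $V$ be the space of real $\eta\in\mathcal W^3$ with $g_0\eta\in\mathcal H$. It contains the constants. For $\eta\in V$,

$$Q\eta(t)=Q\eta(t)-\frac{Q(g_0\eta)(t)}{g_0(t)}=-\frac1{2\pi i}\int (g_0\eta)(s)\,\frac{g_0(s)^{-1}-g_0(t)^{-1}}{z(s)-z(t)}\,z'(s)\,ds .$$

The kernel is smooth, with two-variable $\mathcal W^3$ norm $O(n^q)$. Lemma 2.3(b) thus gives

$$\|\eta\|_3=O(n^q)\,\|\eta\|_{L^2},\qquad\eta\in V. \tag{12}$$

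In particular, $V$ is closed in $L^2$.

By Lemma 2.3(b), choose a real $\chi_0\in\mathcal W^3$ of mean zero with $\chi_0-u/g_0\in\mathcal H$. The form $\int\eta_1L\eta_2\,dt$ is bounded on $V$ by (12), and $\int\eta L\eta\,dt\ge(\min\rho_0)\int\eta^2dt$. By the Lax–Milgram lemma there is a unique $\chi\in\chi_0+V$ with

$$L\chi+\operatorname{Im}v\perp V. \tag{13}$$

This $\chi$ satisfies the first condition in (11).

Put $v_1=v+iL\chi$. Its mean is real, by (13). By Lemma 2.3(b), choose a real $\xi$ with the same mean and with $(\xi-v_1)/\zeta'\in\mathcal H$. The extension of this last function vanishes at $0$, so $\int(\xi-v_1)h_1\,dt=0$ for every $h_1\in\mathcal H$.

Given a polynomial $h$, use the same lemma to write $h/g_0=\eta+h_1$ with $\eta\in\mathcal W^3$ real and $h_1\in\mathcal H$. Then $\eta\in V$, and

$$\int(\xi-v_1)\frac h{g_0}\,dt=\int(\xi-v_1)\eta\,dt$$

is real by (13). The same holds for $ih$, so the integral vanishes. This proves (11). Every choice was real-linear and, by (12), bounded by $O(n^q)$.

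**Step 5. The exact solution.** Now fix $q$ and take $K=p=4q+5$. Consider the map

$$X\mapsto X-(\mathcal F-\mathcal F_1)(\mathcal RX)\qquad\text{on the ball }\|X\|\le n^{-3q-4}.$$

Its value at $0$ is $O(n^{-3q-5})$, and its Lipschitz constant is $O(n^{2q-K}+n^{q-p}+n^{-4})$. For large $n$ it has a fixed point. We obtain a real solution of (8) with

$$\|\psi-\psi_0\|_3+\|\rho-\rho_0\|_1=O(n^{-4}). \tag{14}$$

Together with (9), this gives $\rho>0$ and the stated asymptotics.

**Step 6. The certificate.** So far $g$ is defined only on $\overline\Omega$. We must continue it to $\overline{\mathbb D}$ and prove that $w|g|<1$ off $\gamma$. Regard $g$ as a periodic function of a free variable $\zeta=t+i\tau$, where $z=e^{i\zeta}$. Then $\Omega\setminus\{0\}$ corresponds to $\tau>y(t)$.

*Far inside $\gamma$.* Let $c=\frac12\min\theta'$. For $0\le k\le cn$, the Taylor coefficient $\frac1{2\pi}\int z^{-k}G\zeta'\,dt$ is $O(n^{-3})$, uniformly in $k$. For $\psi_0$ this follows by integration by parts, because $n\theta'-k\ge cn$ and $e^{ky_0}$ is bounded in every $C^m$. By (14), passing to $\psi$ changes the integral by $O(n^{-7/2})$.

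Subtract these Taylor terms from $g$, divide by $z^{\lfloor cn\rfloor+1}$, and apply the maximum principle in $\Omega$. This gives

$$|g|=O\big(n^{-2}+\sqrt n\,e^{-cn\tau}\big).$$

Since $w\le\min(1,\sqrt{2\tau})$, there is a constant $\Lambda$ such that $w|g|\le\frac12$ for $\tau\ge\Lambda/n$ and at $z=0$. Enlarge $\Lambda$ so that $3y\le\Lambda/n$.

*The collar $y(t)\le\tau\le\Lambda/n$.* Put $m=Dg/g$. By (7), the holomorphic function $gD^2g-(Dg)^2$ has boundary values $G^2D\psi'=O(n^2)$. It is therefore $O(n^2)$ in $\Omega$, so $|m'|=O(n^2/|g|^2)$.

Move upward from $t+iy(t)$, where $m=\psi'(t)$ and $|g|^2=1+\psi'(t)$. As long as $|g|^2\ge\sqrt n$, we have $m=\psi'(t)+O(\sqrt n)$ within the collar. Since $\partial_\tau\log g=-m$, it follows that $|g|^2$ stays comparable to $n$. By continuity this holds across the whole collar. Consequently

$$m'=O(n),\qquad m=\psi'(t)+O(1). \tag{15}$$

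*Outside $\gamma$.* On the collar define $S(\zeta)=\zeta-2iY(m(\zeta))$. Then $S(\zeta)=\bar\zeta$ on $\gamma$, and (15) gives

$$S'=1+\frac{im'}{m(1+m)}=1+O(1/n),\qquad S(\zeta)=\zeta-2iy(t)+O(n^{-2}).$$

Any two points of the collar are joined within it by a path of length at most twice their distance. Hence $S$ is injective. It maps the lower edge onto $\tau=-y(t)$ and the upper edge into $\tau>0$. So the image of $\bar S$ lies below $\gamma$ and covers $0\le\tau\le y(t)$. On this image set

$$g\big(\overline{S(\zeta)}\big)=\overline{\big(1+m(\zeta)\big)/g(\zeta)} .$$

On $\gamma$ this agrees with $G$. By Morera's theorem, we have continued $g$ holomorphically to a neighborhood of $\overline{\mathbb D}$, without new zeros. Logarithmic differentiation and the formula for $S'$ give $m(\overline{S(\zeta)})=\overline{m(\zeta)}$. Thus $m'=O(n)$ on the whole strip $0\le\tau\le\Lambda/n$.

*The inequality.* For $0<\tau\le\Lambda/n$, the function $W=\log(w^2|g|^2)$ satisfies

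$$\partial_\tau W=\frac2{e^{2\tau}-1}-2\operatorname{Re}m,\qquad \partial_\tau^2W=-\frac1{\sinh^2\tau}+O(n)<0 .$$

By (7), $W=\partial_\tau W=0$ at $\tau=y(t)$. Hence $W<0$ elsewhere, and $g$ is a certificate with contact set $\gamma$. Lemma 2.1 proves (6) and uniqueness.

The implicit function theorem, applied to $\partial_\tau W=0$, shows that $\gamma$ is analytic. On $\gamma$ we have $\bar z=m/(z(1+m))$, and the right side is meromorphic in $\Omega$. An analytic Jordan curve on which $\bar z$ has such an extension bounds a rational conformal image of $\mathbb D$ [19]. □

*Remark 1.1*
The minimum in (1) is therefore

$$\frac{\sqrt e}{2\pi}\int_0^{2\pi}A\sqrt{\Theta'}\,dt\;\big(1+O(1/n)\big).$$

Some analyticity assumption is unavoidable, because a compactly supported $\mu$ represents a function holomorphic across the unit circle.

*Remark 1.2*
Lemma 2.2 applies to discrete BP when finitely many Taylor coefficients are prescribed and the grid is refined sufficiently fast as their number $N$ grows. To see this, move the mass of $\mu$ to nearby grid points. The small error in the first $N$ coefficients can be corrected with $N$ grid points near $N$ fixed distinct points, by a Vandermonde system. The discrete minimum is thus at most $\|\mu\|+o(1)$. The discrete solutions then spread along the curve, and their largest coefficient tends to zero.

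The next theorem requires no large parameter.

*Theorem 2*
Let $f=c_1e_a+c_2e_b$ with $a\ne b$ and $c_1c_2\ne0$. Put

$$\lambda=|\langle e_a,e_b\rangle|,\qquad\alpha=\arg\langle c_1e_a,c_2e_b\rangle .$$

Then (1) has a unique solution. It equals $c_1\delta_a+c_2\delta_b$ if and only if

$$\cos\alpha\ \ge\ \Gamma(\lambda):=\frac{3\lambda^4+6\lambda^2-1}{8\lambda^3}. \tag{16}$$

Otherwise it is carried by a circle surrounding $a$ and $b$, with a smooth nowhere vanishing density. This circle is the image of $|z|=1/\sqrt2$ under an automorphism of $\mathbb D$.

*Proof*
For an automorphism $\phi$, the unitary map $f\mapsto(f\circ\phi)\sqrt{\phi'}$ sends each $e_a$ to a unimodular multiple of $e_{\phi^{-1}(a)}$. Pairs of points with the same $\lambda$ are congruent. Up to these maps and scalar multiples, $f$ is therefore determined by $\lambda$, $\alpha$ and $|c_1/c_2|$. The symmetry $f\mapsto\overline{f(\bar z)}$ changes the sign of $\alpha$. Note that $\Gamma$ is strictly increasing on $(0,1]$, with $\Gamma(1/3)=-1$ and $\Gamma(1)=1$.

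By Lemma 2.1, the two-term sum is the unique solution whenever a certificate satisfies $wg=c_1/|c_1|$ at $a$ and $wg=c_2/|c_2|$ at $b$.

*Recovery for $\lambda\le1/3$.* Take $a=r$ and $b=-r$, so that $r^2\ge\frac12$. Put $\epsilon_j=c_j/|c_j|$ and $2k=(1-r^2)^{-1}-r^{-2}\ge0$, and let

$$g(z)=\frac{\epsilon_1(z+r)^2+\epsilon_2(z-r)^2}{4r^2\sqrt{1-r^2}}\,e^{k(z^2-r^2)} .$$

This function has the required values. With $s=|z|^2$,

$$w^2|g|^2\le\frac{(1-s)(s+r^2)^2e^{2k(s-r^2)}}{4r^4(1-r^2)} .$$

The right side is strictly log-concave, with maximum $1$ at $s=r^2$. So $g$ is a certificate.

*Recovery for $\lambda>1/3$.* The function $2z$ is a certificate with contact set $|z|^2=\frac12$. For two points of this circle with $a\bar b=\frac12e^{-it}$, it certifies the values

$$\lambda=(5-4\cos t)^{-1/2},\qquad e^{i\alpha}=\lambda e^{-it}(2-e^{-it}). \tag{17}$$

Eliminating $t$ gives $\cos\alpha=\Gamma(\lambda)$.

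Now let $b=\bar a$ and $|a|^2<\frac12$. Put $\eta=2-3|a|^2$ and $k=4\eta\operatorname{Re}a/(|a|^2-\eta)$. With $s=|z|^2$,

$$|z^2+kz-\eta|^2=\Big(1+\frac{k^2}{4\eta}\Big)(s+\eta)^2-4\eta\Big(\operatorname{Re}z-\frac{k(s-\eta)}{4\eta}\Big)^2 .$$

The function $(1-s)(s+\eta)^2$ on $[0,1]$ is maximal only at $s=|a|^2$. Hence a positive multiple of

$$(|a|^2-\eta)(z^2-\eta)+4\eta(\operatorname{Re}a)z$$

is a certificate with contact set $\{a,\bar a\}$.

Start with $a$ on the imaginary axis, where the certified phase is $\alpha=0$. Move the pair by the automorphisms $(z+x)/(1+xz)$ with $x>0$, which preserve $\lambda$, until $|a|^2=\frac12$. The certificates vary continuously and end at $2z$. So every value of $\cos\alpha$ in $[\Gamma(\lambda),1]$ is certified.

*The case when (16) fails.* For distinct $a,b$ in $|z|<1/\sqrt2$, take $g=2z$ and

$$d\nu=\frac{dt}{2\pi|z-a|^2|z-b|^2},\qquad z=e^{it}/\sqrt2 .$$

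Put $\omega=a\bar b$. Since $\bar z=1/(2z)$ on this circle, the residue theorem gives

$$\int\frac hg\,d\nu=\frac2{a-b}\left(\frac{h(a)}{(1-2|a|^2)(1-2\omega)}-\frac{h(b)}{(1-2|b|^2)(1-2\bar\omega)}\right).$$

By Lemma 2.1, $wg\,\nu$ is the unique solution for a sum of two kernels. With $N(r)=(1-2r^2)\sqrt{1-r^2}$ and $\operatorname{sgn}z=z/|z|$, the invariants of that sum are

$$\Big|\frac{c_1}{c_2}\Big|=\frac{N(|b|)}{N(|a|)},\qquad\lambda=\frac{w(a)w(b)}{|1-\omega|},\qquad e^{i\alpha}=-\operatorname{sgn}\big((1-2\omega)^2(1-\omega)\big).$$

It remains to show that all invariants violating (16) occur.

Fix $|c_1/c_2|=k$, where we may assume $k\le1$. The function $N$ decreases from $1$ to $0$ on $[0,1/\sqrt2]$. So the equations $N(|b|)=kN(|a|)$ and $|a||b|=|\omega|$ determine $|a|$ and $|b|$ continuously for $|\omega|\le\frac12$. The map

$$\Psi(\omega)=(1-\lambda)e^{i\alpha},\qquad\Psi(\tfrac12)=0,$$

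is continuous on this closed disk. On its boundary, $\lambda$ and $\alpha$ are given by (17). Thus $\Psi$ traverses once the Jordan curve with polar equation $\cos\alpha=\Gamma(\lambda)$. By the winding number, $\Psi$ takes every value inside this curve. These are exactly the points $(1-\lambda)e^{i\alpha}$ with $\lambda<1$ and $\cos\alpha<\Gamma(\lambda)$. □

*Remark 2.1*
Two kernels are recovered for all coefficients exactly when $|\langle e_a,e_b\rangle|\le1/3$. When $\alpha=0$, they are recovered however close they are.

## 4. Examples

### 4.1. Example 1

Let $B$ be a nonconstant finite Blaschke product. Let $F$ be holomorphic near $\overline{\mathbb D}$, with no zeros on the unit circle. The boundary phase of $B$ has positive derivative, so Theorem 1 applies to $B^nF$ for large $n$. This includes the Takenaka–Malmquist functions of large index with a periodic parameter sequence.

For $f=z^n$ and every $n\ge1$, a multiple of $z^n$ is a certificate. Formula (6) then holds with $\psi=nt$ and $\rho=\sqrt{(n+1)(1+1/n)^n}$, in agreement with the asymptotic value $\sqrt{en}$.

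### 4.2. Example 2

We now take the second test signal of [1].

*Theorem 3*
For $f(z)=e^{z^2}$, problem (1) has a unique solution. It is carried by a Neumann oval

$$\Big\{\frac{cv}{1-\beta v^2}:|v|=1\Big\},\qquad c\approx0.816,\quad 0.012<\beta<0.013,$$

and has a smooth nowhere vanishing density.

*Proof*
For a parameter $s\in[0.00045,\,0.0005]$, put

$$k=\frac{1+3s}{3+s},\qquad x=\sqrt{s/k},\qquad\beta=kx,\qquad c=\sqrt{(1-s)(1-k)} .$$

Write $u=v^2$. The map $\phi(v)=cv/(1-\beta u)$ is univalent on $|v|<2$. Its image contains $\overline{\mathbb D}$, and $\phi(\overline{\mathbb D})\subset\mathbb D$. Define $g$ by

$$g(\phi(v))=\frac{(u-x)(1-\beta u)}{\sqrt k\,(1-xu)^2}.$$

With $r=|u|$ and $\Delta=|1-xu|^2$, we have

$$|u-x|^2=\Delta-(1-x^2)(1-r^2),\qquad |1-\beta u|^2-c^2r=k\Delta+(1-k)(1-r)(1+sr).$$

Since $(1-k)/k=2(1-x^2)/(1+s)$, it follows that

$$1-w^2|g|^2=\frac{(1-x^2)(1-r)^2}{(1+s)\Delta^2}\Big(2(1-x^2)(1+r)(1+sr)-(1-s)\Delta\Big).$$

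The last factor is positive for $r\le4$, because $x<0.04$. Hence $g$ is a certificate whose contact set is the oval $\phi(\{|v|=1\})$.

Next expand

$$\frac{1+\beta u}{(1-xu)^2}\exp\frac{u^{-1}+\beta^2u}{c^2}=\sum_{j\in\mathbb Z}d_ju^{-j},$$

and put

$$\rho_j=d_{j+1}-xd_j\ \ (j\ge0),\qquad \rho(u)=\sum_{j\in\mathbb Z}\rho_{|j|}u^j,\qquad H(s)=\sum_{j\ge1}\rho_jx^{j-1}-d_0 .$$

In $\langle h,f\rangle=\frac1{2\pi i}\oint h(z)e^{1/z^2}dz/z$, move the contour to the oval. With $C=e^{-2\beta/c^2}/\sqrt k$, we get

$$\langle h,f\rangle=C\int_{|v|=1}\frac hg(\phi(v))\,(u-x)\sum_{j\ge0}d_ju^{-j}\,\frac{|dv|}{2\pi}.$$

The terms with $j<0$ have dropped out because $(u-x)\,(h/g)\circ\phi$ is holomorphic on $|v|\le1$. Moreover,

$$(u-x)\sum_{j\ge0}d_ju^{-j}=\rho(u)-u\Big(\sum_{j\ge1}\rho_ju^{j-1}-d_0\Big).$$

If $H(s)=0$, the last term is divisible by $u(u-x)$ and also drops out. Then (3) holds with $d\nu=C\rho(v^2)|dv|/2\pi$. It remains to find a zero of $H$ and to check that $\rho>0$ on $|u|=1$.

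Let $p_m$ be the Taylor coefficients of $(1+\beta u)(1-xu)^{-2}e^{\beta^2u/c^2}$. They are positive, and evaluation at $u=10$ gives $p_m<4\cdot10^{-m}$. For $j\ge0$,

$$d_j=\sum_{m\ge0}p_m\frac{c^{-2(j+m)}}{(j+m)!},\qquad d_{j+1}\le\frac{d_j}{c^2(j+1)} . \tag{18}$$

The terms with $m\le4$ give $d_j$ to within $10^{-5}$. The endpoint values, to within $10^{-4}$, are as follows.

| $s$ | $x$ | $d_0$ | $d_1$ | $d_2$ | $d_3$ | $d_4$ | $d_5$ | $d_6$ | $H$ |
|---|---|---|---|---|---|---|---|---|---|
| 0.00045 | 0.0367 | 1.1348 | 1.6013 | 1.1769 | 0.5828 | 0.2174 | 0.0650 | 0.0162 | 0.0034 |
| 0.00050 | 0.0387 | 1.1424 | 1.6071 | 1.1799 | 0.5840 | 0.2178 | 0.0651 | 0.0162 | −0.0035 |

Thus $H$ has a zero in the interval.

The quantities $x$, $\beta$ and $c^{-2}$ increase with $s$, and hence so do all $d_j$ with $j\ge0$. The table therefore gives bounds valid on the whole interval. We have $\rho_0>1.55$, and $\rho_1,\dots,\rho_5$ differ from

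$$1.118,\quad0.539,\quad0.196,\quad0.057,\quad0.014$$

by less than $0.01$ in total. By (18), $\sum_{j\ge6}|\rho_j|<0.005$. Hence $\rho>\tilde\rho-0.03$ on $|u|=1$, where $\tilde\rho$ is the symmetric trigonometric polynomial with $\tilde\rho_0=1.55$ and the five coefficients above. Fejér's identity reads

$$\tilde\rho(u)=\sum_{j\ge0}(\tilde\rho_j-2\tilde\rho_{j+1}+\tilde\rho_{j+2})\,|1+u+\dots+u^j|^2 .$$

The terms with $j\ge4$ are nonnegative. With $X=|1+u|^2$, the remaining terms give

$$\begin{aligned}\tilde\rho&\ge-0.147+0.236X+0.204(X-1)^2+0.096X(X-2)^2\\&=0.057+X(0.212-0.18X+0.096X^2)\ \ge\ 0.057 .\end{aligned}$$

So $\rho>0$, and Lemma 2.1 completes the proof. □

By Lemma 2.2, if finite kernel expansions converge to $e^{z^2}$ with asymptotically minimal $\ell_1$ norm, their largest coefficient tends to zero. Their mass spreads over the whole oval.

All our results concern the complex $\ell_1$ norm, in which BP is formulated in [1]. The experiments there use the variant $\|\operatorname{Re}x\|_1+\|\operatorname{Im}x\|_1$, which we have not treated. We also leave open the solution of (1) for general signals with several oscillating components.

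## References

1. Li S, Qian T. On sparse representation of analytic signal in Hardy space. *Mathematical Methods in the Applied Sciences* 2013. DOI: 10.1002/mma.2752.
2. Qian T, Wang YB. Adaptive Fourier series—a variation of greedy algorithm. *Advances in Computational Mathematics* 2011; **34**:279–293.
3. Chen S, Donoho D, Saunders M. Atomic decomposition by basis pursuit. *SIAM Journal on Scientific Computing* 1998; **20**:33–61.
4. Candès E, Fernandez-Granda C. Towards a mathematical theory of super-resolution. *Communications on Pure and Applied Mathematics* 2014; **67**:906–956.
5. Bodmann BG, Flinth A, Kutyniok G. Compressed sensing for analog signals. arXiv:1803.04218.
6. Bernstein B, Liu S, Papadaniil C, Fernandez-Granda C. Sparse recovery beyond compressed sensing: separable nonlinear inverse problems. arXiv:1905.04627.
7. Shah P, Bhaskar BN, Tang G, Recht B. Linear system identification via atomic norm regularization. *IEEE Conference on Decision and Control*, 2012.
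8. Boyer C, Chambolle A, De Castro Y, Duval V, de Gournay F, Weiss P. On representer theorems and convex regularization. arXiv:1806.09810.
9. Duval V. An epigraphical approach to the representer theorem. arXiv:1912.13224.
10. Delprat N, Escudié B, Guillemain P, Kronland-Martinet R, Tchamitchian P, Torrésani B. Asymptotic wavelet and Gabor analysis: extraction of instantaneous frequencies. *IEEE Transactions on Information Theory* 1992; **38**:644–664.
11. Lilly JM, Olhede SC. On the analytic wavelet transform. arXiv:0711.3834.
12. Daubechies I, Lu J, Wu HT. Synchrosqueezed wavelet transforms: a tool for empirical mode decomposition. arXiv:0912.2437.
13. Kowalski M, Meynard A, Wu HT. Convex optimization approach to signals with fast varying instantaneous frequency. arXiv:1503.07591.
14. Cima JA, Wogen WR. Extreme points of the unit ball of the Bloch space $\mathcal B_0$. *Michigan Mathematical Journal* 1978; **25**:213–222.
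15. Wirths KJ. On holomorphic functions satisfying $|f(z)|(1-|z|^2)\le1$ in the unit disc. *Proceedings of the American Mathematical Society* 1982; **85**:19–23.
16. Ruscheweyh S, Wirths KJ. On extreme Bloch functions with prescribed critical points. *Mathematische Zeitschrift* 1982; **180**:91–105.
17. Bonk M. The support points of the unit ball in Bloch space. *Journal of Functional Analysis* 1994; **123**:318–335.
18. Ramos JPG. Eigenfunctions, free boundaries, and time-frequency localization. arXiv:2607.21590.
19. Aharonov D, Shapiro HS. Domains on which analytic functions satisfy quadrature identities. *Journal d'Analyse Mathématique* 1976; **30**:39–73.
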